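# Sharp Limits on the Accumulated Compression Error in Over-the-Air Federated Learning via Trajectory Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract**—Seeded random projections let over-the-air federated learning send $L$ symbols per round for a model with $S\gg L$ parameters. In the Fed-ZOE method of Jang, Lyu, Love and Yang, the errors of successive rounds add up. Its authors suggest that direction reuse or error feedback could improve it. We determine how much can be gained by any linear encoder, with adaptive directions and an arbitrary decoder. We take superposition to be noiseless, treat the updates as an input independent of the seed, and measure error in the worst quadratic form of effective rank $r$. For diffusive trajectories with $T$ steps of size $\sigma$, the minimax error per round is

$$(1+o(1))\,\frac{r\sigma^2}{L}\cdot\frac{\ln^2\Lambda}{\pi^2},\qquad \Lambda=\frac{\min\{TL,S\}}{\max\{L,r\}},$$

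as $r,\Lambda\to\infty$. Fed-ZOE has $T/2$ in place of the last factor. For general trajectories, with rounds of variable length and a total of $n$ symbols, $T\max\{r,T\}\ll n\ll S$, the cost is set by the nuclear norm of the trajectory. A single causal scheme comes asymptotically within a factor $\sqrt2$ of the best weighted sum of symbols and error for every trajectory shape. No causal scheme has a smaller factor.

## I. Introduction

Over-the-air federated learning (OtA-FL) uses the wireless channel to add the updates of edge devices (EDs) on their way to a parameter server (PS). Its cost does not grow with the number of EDs, but it does grow with the model. Any compression must be compatible with the addition performed by the channel.

**Seeded projections.** Fed-ZOE [1] meets this requirement with randomized gradient estimation (RGE). Each ED projects its update onto $L$ random directions generated from a common seed, and the PS forms an unbiased estimate of the average. The reported experiments use $S\approx1.1\times10^7$, $L=8192$ and $T=300$ rounds, so a whole run sends fewer symbols than there are parameters.

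**Challenges.** The conclusion of [1] names two possible improvements, reusing earlier directions and feeding back the RGE error. Two difficulties arise in assessing them.

**C1) Accumulation when $TL<S$.** The RGE errors of different rounds are uncorrelated, so their variances add. Error feedback, whose theory is well developed [2], [3], stores the unsent part of an update and delivers it later. With random projections that takes about $S/L$ rounds, which is longer than the run above.

Other fields control accumulated noise by filtering. Examples are half-whitening in waveform coding [4], [5] and the square-root factorization in private counting [6], [7]. The constant $\pi^{-2}\ln^2T$ and a nuclear-norm lower bound are known for factorization mechanisms [7], [8], which have also been combined with sparsification [9]. Our filter comes from this literature.

**C2) A converse that covers reuse and feedback.** The sharp bounds just mentioned concern linear filters around a given noise source. Here the designer also controls the noise. Directions may be correlated across rounds or chosen from earlier outputs, and the decoder may be nonlinear or biased. The over-the-air converses in [10], [11] assume that each gradient is encoded separately. The nuclear-norm formula in [12] concerns unbiased sampling of one matrix that the encoder knows. Table I compares these settings.

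*Table I. Closest earlier analyses.*

| Ref. | Source of error | Scope of the optimality result |
|---|---|---|
| [1] | Projection, channel | None |
| [5] | Quantizer | Time-invariant linear filters |
| [6]–[8] | Privacy noise | Sharp constant for factorizations |
| [10], [11] | Channel | Memoryless encoders, convex losses |
| [12] | Sampling | One matrix, unbiased |
| This paper | Projection | All adaptive linear encoders, all decoders |

**Research question.**

> ***How closely can the PS follow the uncompressed sum of the updates, if the EDs may reuse directions and feed back errors in any way that keeps their encoders linear?***

**Contributions and novelty.** In the model of Section II we prove the following.

- A lower bound in terms of the singular values of the trajectory holds for every such scheme (Theorem 1).
- For diffusive trajectories it is attained with the exact constant as $r,\Lambda\to\infty$ (Theorem 2). The gain over Fed-ZOE has order $T/\ln^2\Lambda$. When $TL\le S$, a filter achieves all of it, and reuse and feedback add nothing to first order.
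- Reuse does help on individual trajectories. With rounds of variable length and the budgets stated in the abstract, it gives the optimal competitive ratio $\sqrt2$ (Theorem 3). Recycling of low-rank updates was proposed in [13]. Our allocation rule and its trace inequality are borrowed from full-matrix AdaGrad [14].
- The leading term of the rate stated in [1, Theorem 1] is free of compression loss. This is false for Fed-ZOE, but the filtered scheme has such a rate (Proposition 2).

**Notations.** We write $[T]=\{1,\dots,T\}$ and $\|x\|_H^2=x^\top Hx$. The symbols $\|\cdot\|_F$, $\|\cdot\|_*$ and $(\cdot)^+$ denote the Frobenius norm, nuclear norm and pseudoinverse. The relation $a\ll b$ means $a/b\to0$. Throughout, $T\ge2$ and $1\le r\le S$.

## II. System Model

**Learning Modeling.** In round $t$, each of $K$ EDs starts from the decoded model $\widehat w_{t-1}$ and computes a local update $\Delta_{k,t}\in\mathbb R^S$. With the initial model as the origin, put

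$$\Delta_t=\frac1K\sum_k\Delta_{k,t},\qquad w_t=\sum_{s\le t}\Delta_s,\qquad W=[w_1,\dots,w_T].$$

We call $W$ the *trajectory* and $\Gamma=\mathbb E[W^\top W]$ its *shape*. Let $s_1\ge\dots\ge s_T$ be the eigenvalues of $\Gamma^{1/2}$, and let $\nu=\sum_is_i$. For deterministic $W$, $\nu=\|W\|_*$. The *Gaussian trajectory* of shape $\Gamma$ has independent $\mathcal N(0,\Gamma/S)$ rows.

Theorems 1–3 take $W$ to be independent of the seed. Propositions 1 and 2 also cover updates that depend on earlier decoded models.

**Channel Modeling.** Each channel use gives the PS the exact average of one real number from each ED, and the PS broadcasts it. This isolates the compression loss. Independent additive noise can be simulated from the seed, so the lower bounds also hold in its presence.

**Definition 1 (Scheme).** In each channel use, all EDs apply the same linear functional to their own sequences of updates. The functional, the decision to end a round, and the estimates $\widehat w_t$ are arbitrary measurable functions of the seed and the symbols received so far. A scheme is *causal* if round $t$ involves only updates up to $t$ and ends with the output $\widehat w_t$. The expected total number of symbols is $n$.

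Every received symbol is thus a linear functional of $W$. Given the seed, a momentum buffer or an RGE residual is linear in the past updates. Definition 1 therefore includes both improvements suggested in [1].

**Error Modeling.** Let $e_t=\widehat w_t-w_t$ and $\mathcal H_r=\{H:0\preceq H\preceq\mathbf I,\ \operatorname{tr}H\le r\}$. The accumulated error is

$$\mathcal D=\sum_{t=1}^T\mathbb E\Big[\sup_{H\in\mathcal H_r}\mathbb E\big[\|e_t\|_H^2\,\big|\,W\big]\Big].$$

The matrix $H$ represents a Hessian or a test covariance of effective rank $r$, as in [15]. It may depend on the trajectory but not on the seed. For $r=S$ this is the Euclidean error. For $r\ll S$, isotropic noise costs much less than a bias of equal length.

## III. Proposed Method

### A. Randomized Gradient Estimation

For a vector or matrix $V$, draw fresh standard Gaussian arrays $U_1,\dots,U_L$ of the same size and set $\widehat V=L^{-1}\sum_l\langle U_l,V\rangle U_l$. By Isserlis' formula, for a fixed vector $a$, the error $(\widehat V-V)a$ has mean zero and covariance

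$$L^{-1}\big(\|V\|_F^2\|a\|^2\,\mathbf I+Vaa^\top V^\top\big).$$

Hence

$$\mathbb E\|(\widehat V-V)a\|_H^2\le\frac{r+1}{L}\|V\|_F^2\|a\|^2\qquad(H\in\mathcal H_r).\tag{1}$$

Fed-ZOE outputs $\widehat w_t=\sum_{s\le t}\widehat\Delta_s$. If $\mathbb E\|\Delta_s\|^2=\sigma^2$ for all $s$, the covariance formula gives

$$\frac{r\sigma^2}{L}\cdot\frac{T+1}2\le\frac{\mathcal D}{T}\le\frac{(r+1)\sigma^2}{L}\cdot\frac{T+1}2.\tag{2}$$

### B. Scheme A: Filtering with a Fixed Budget

Choose an integer $2\le h\le T$ and put $\gamma=1-1/h$. Let $a_j$ and $b_j$ be the Taylor coefficients of $(1-\gamma z)^{1/2}$ and $(1-\gamma z)^{-1/2}$. Set $w_t=0$ for $t\le0$. The *anchor* $\bar w_t$ is the piecewise linear sequence with $\bar w_{jh}=w_{(j-2)h}$.

1. **Slow correction.** During rounds $jh+1,\dots,(j+1)h$, send the coordinates of $w_{jh}$ at $L_0=\lceil S/h\rceil$ per round. The PS then knows $\bar w_t$ before round $t$. If $h=T$, the anchor vanishes on $[T]$, so omit this step and put $L_0=0$.
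2. **Compression.** Send $v_t=\sum_{j<t}a_j(w_{t-j}-\bar w_{t-j})$ by RGE with $L-L_0\ge1$ symbols.
3. **Recovery.** Output $\widehat w_t=\bar w_t+\sum_{j<t}b_j\widehat v_{t-j}$.

The two filters are inverses, so

$$e_t=\sum_{j<t}b_j(\widehat v_{t-j}-v_{t-j}).\tag{3}$$

### C. Scheme B: Direction Reuse with a Variable Budget

Fix $c>0$ and $L_p\ge T$. Draw one pilot matrix $P\in\mathbb R^{L_p\times S}$ with independent $\mathcal N(0,1/L_p)$ entries. Put $J_0=0$ and $W_t=[w_1,\dots,w_t]$.

1. **Pilot.** Send $x_t=Pw_t$, using the same $P$ in every round. All parties compute
$$X_t=[x_1,\dots,x_t],\qquad J_t=(X_tX_t^\top)^{1/2},\qquad N_t=J_t-J_{t-1}.$$
The square root is operator monotone, so $N_t\succeq0$.
2. **Compression.** Send $V_t=W_tX_t^+N_t^{1/2}$ by RGE with $\lceil c\operatorname{tr}N_t\rceil$ symbols. If $N_t=0$, put $\widehat V_t=0$.
3. **Recovery.** Output $\widehat w_t=\sum_{s\le t}\widehat V_sN_s^{1/2}J_t^+x_t$.

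**Check: Superposition property.** Everything sent by either scheme is linear in $W_t$ with public coefficients. Each ED evaluates the same expression on its own cumulative updates, and the channel averages the results. The downlink carries only the received symbols.

## IV. Theoretical Results

**Assumption 1.** For $0\le s\le t\le T$,
$$\mathbb E\|w_t-w_s\|^2\le\sigma^2(t-s)+\mu^2(t-s)^2.$$

Mini-batch noise contributes to $\sigma$, and steady drift to $\mu$. A trajectory with $\mu=0$ is called *diffusive*. Its steps need not be independent or identically distributed.

**Proposition 1.** Under Assumption 1, Scheme A satisfies, for an absolute constant $C$,

$$\frac{\mathcal D}T\le\frac{r+1}{L-L_0}\Big(1+\frac{\ln h}\pi\Big)\Big(\frac{\sigma^2\ln h}\pi+C(\sigma^2+\mu^2h)\Big).$$

If the updates depend on earlier decoded models, the same bound holds for $T^{-1}\sum_t\mathbb E\|e_t\|_H^2$, for each fixed $H\in\mathcal H_r$.

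Appendix A gives the proof. The next result is the source of all our lower bounds.

**Theorem 1 (Converse).** On the Gaussian trajectory of any shape, every scheme, causal or not, satisfies

$$\sqrt{\mathcal D}\,\Big(\sqrt{n/r}+\sqrt{|\mathcal J|}\Big)\ \ge\ \sum_{i\in\mathcal J}s_i-\frac nS\max_{i\in\mathcal J}s_i\tag{4}$$

for every nonempty $\mathcal J\subseteq[T]$. For nonlinear encoders and arbitrary channels, (4) holds with $n$ replaced by twice the mutual information, in nats, between $W$ and the observations of the PS.

Appendix B gives the proof.

**Theorem 2 (Fixed budget).** Let $\mathcal D^*$ be the infimum, over causal schemes with at most $L$ symbols per round, of the worst error over diffusive trajectories. Put $\Lambda=\min\{TL,S\}/\max\{L,r\}$. If $r\to\infty$ and $\Lambda\to\infty$, then

$$\frac{\mathcal D^*}T=(1+o(1))\,\frac{r\sigma^2}{L}\cdot\frac{\ln^2\Lambda}{\pi^2}.$$

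Scheme A attains this when rounds are grouped into frames of length $\lceil r/L\rceil$. If $TL\le S$, it needs only fresh directions and no slow correction.

Appendix C gives the proof. The ratio $\Lambda$ measures the range of costly time scales. Motion faster than $r/L$ rounds can be ignored, and motion slower than $S/L$ rounds can be sent exactly.

For general trajectories, fix an exchange rate $\lambda>0$ between symbols and error, and define the cost

$$\mathcal C=\frac n\lambda+\frac{\lambda\mathcal D}r.$$

**Theorem 3 (Variable budget).**

(a) Suppose $r\to\infty$ and $rT\ll\lambda\nu\ll S$. Every scheme has $\mathcal C\ge(2-o(1))\nu$ on the Gaussian trajectory of shape $\Gamma$. A causal scheme that knows $\Gamma$ has $\mathcal C\le(2+o(1))\nu$ on every trajectory of that shape.

(b) For every $\epsilon>0$ there is an integer $C_\epsilon$ such that Scheme B, with $c=\sqrt2\lambda$ and $L_p=C_\epsilon T$, satisfies on every trajectory
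$$\mathcal C\le(1+\epsilon)\sqrt2\,\Big(2+\frac1r\Big)\nu+\frac{2C_\epsilon T^2}\lambda.$$

(c) For every $C_0<2\sqrt2$ there are a horizon $T$ and $T$ shapes with the following property. If $\lambda/r$ and $S/\lambda$ are large enough, every causal scheme has $\mathcal C>C_0\nu$ on the Gaussian trajectory of one of these shapes.

Appendix D gives the proof. In the regime of (a), with $T^2\ll\lambda\nu$ as well, the worst-case price of not knowing the shape is therefore exactly $\sqrt2$.

We finally return to training, with $I$ local SGD steps per round and learning rate $\eta=1/\sqrt{TI}$. As in [1], the average loss $F$ is bounded below, and the local losses $F_k$ are $\beta$-smooth with $\|\nabla F_k\|\le G$. Mini-batch gradients are sampled independently, are unbiased, and have variance at most $\xi^2$.

**Proposition 2.** Fix $2\le L\le S$ and let $T\to\infty$ with the other parameters fixed.

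(a) For $I=1$, the bound of [1, Theorem 1] can fail by a factor arbitrarily close to $1+(S+1)/L$. Here $G$, which is absent from that bound, may depend on $T$.

(b) Scheme A with $h=\lceil2S/L\rceil$ satisfies
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\widehat w_t)\|^2\le\frac4{\sqrt{TI}}\Big(F(0)-\inf F+\frac{\beta\xi^2}K\Big)+O\Big(\frac1T\Big).$$

Appendix E gives the proof. Biased error feedback is already known to give a leading term free of compression [2]. Part (b) shows that the unbiased estimates sought in [1] can do so too.

## V. Numerical Results

The values in this section come from the formulas above. No training experiment was run.

**Three shapes.** Let $1\ll r\ll L$, $T\gg1$ and $n=TL\ll S$, with rounds of variable length. By (4) and Appendix D, the optimal error for a known shape is $\mathcal D\sim r\nu^2/n$. Table II compares this with (2). Fed-ZOE is within a factor $3/2$ of optimal on a straight line, and far from optimal when updates cancel.

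*Table II. Error per round to leading order, in units of $r\sigma^2/L$, for steps of size $\sigma$.*

| Updates | Fed-ZOE | Optimum |
|---|---|---|
| Constant | $T/2$ | $T/3$ |
| Uncorrelated | $T/2$ | $\pi^{-2}\ln^2T$ |
| One vector with alternating sign | $T/2$ | $1/(2T)$ |

**The horizon of [1].** Take $T=300$, uncorrelated updates, and the filter with $\gamma=1$ and no anchor. Then $v_t=\sum_{j<t}b_j\Delta_{t-j}$, and
$$\sum_{j<300}b_j^2\le1+\frac1\pi\sum_{j=1}^{299}\frac1j<3.$$
The Euclidean error per round is below $9(S+1)\sigma^2/L$, against $150.5(S+1)\sigma^2/L$ for Fed-ZOE. For such updates, 512 filtered symbols per round give less error than 8192 unfiltered ones.

## VI. Conclusion

On diffusive trajectories, the linear growth of the compression error of Fed-ZOE can be reduced to a squared logarithm, and no adaptive linear encoder improves the constant. On general trajectories the nuclear norm sets the limit, and direction reuse attains it up to the optimal factor $\sqrt2$.

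The results have three limitations. The lower bounds concern compression error rather than final loss, since training can correct some errors. The upper bounds assume noiseless aggregation and full participation. Both schemes also store past updates, and we have not optimized memory or computation.

## Appendix A: Proof of Proposition 1

**Part A: Decoder.** The terms $\widehat v_t-v_t$ are martingale differences, even when the updates depend on earlier outputs. By (1) and (3),

$$\sum_t\mathbb E\|e_t\|_H^2\le\frac{r+1}{L-L_0}\Big(\sum_jb_j^2\Big)\sum_{t\le T}\mathbb E\|v_t\|^2.$$

When $W$ is independent of the seed, conditioning on $W$ gives the same bound for $\mathcal D$. For $j\ge1$ we have $b_j=\gamma^j4^{-j}\binom{2j}j\le\gamma^j/\sqrt{\pi j}$. Therefore

$$\sum_jb_j^2\le1+\frac1\pi\ln\frac1{1-\gamma^2}\le1+\frac{\ln h}\pi.$$

**Part B: Residual.** Extend the trajectory by $w_t=w_T$ for $t>T$, which does not change $v_1,\dots,v_T$. Put $d_t=w_t-\bar w_t$ and $\zeta^2=\sigma^2+\mu^2h$. Sums over $t$ now run over $\mathbb Z$.

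The residual vanishes outside $[1,T+3h]$. The anchor is a convex combination of two points at most $3h$ rounds old, so $\mathbb E\|d_t\|^2\le9h\zeta^2$. Thus

$$\sum_t\mathbb E\|d_t\|^2\le36Th\zeta^2.\tag{5}$$

Let $\Phi_j=\sum_t\mathbb E\|d_{t+j}-d_t\|^2$. By (5), $\Phi_j\le144Th\zeta^2$ for all $j$.

The overlaps of the windows $(t,t+j]$ with $(0,T]$ have length at most $j$ and total length $jT$. Hence
$$\sum_t\mathbb E\|w_{t+j}-w_t\|^2\le jT(\sigma^2+\mu^2j).$$
The anchor makes at most $4T$ nonzero steps, each of mean square at most $\zeta^2/h$. For $j\le h$, Minkowski's inequality gives

$$\Phi_j\le jT\big(\sigma+3\zeta\sqrt{j/h}\big)^2\le jT\big(\sigma^2+15\zeta^2\sqrt{j/h}\big).$$

**Part C: Encoder.** The squared gain of the encoding filter is $|1-\gamma e^{i\theta}|\le|1-e^{i\theta}|+1/h$. The Fourier series of $|\sin(\theta/2)|$ gives

$$|1-e^{i\theta}|=\sum_{j\ge1}\kappa_j|1-e^{ij\theta}|^2,\qquad\kappa_j=\frac4{\pi(4j^2-1)}=\frac1{\pi j^2}+O(j^{-4}).$$

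By Parseval's identity and Part B,

$$\sum_t\mathbb E\|v_t\|^2\le\sum_{j\ge1}\kappa_j\Phi_j+\frac1h\sum_t\mathbb E\|d_t\|^2\le T\Big(\frac{\sigma^2\ln h}\pi+C\zeta^2\Big).$$

Substituting into Part A completes the proof. ∎

## Appendix B: Proof of Theorem 1

Assume that $n$ and $\mathcal D$ are finite. Write $W=\sum_is_ig_io_i^\top$, where the $o_i$ are orthonormal eigenvectors of $\Gamma$ and the $g_i$ are independent $\mathcal N(0,\mathbf I/S)$. Let $Y$ consist of the seed and all received symbols. Put $\bar g_i=\mathbb E[g_i\mid Y]$ and $p_i=\mathbb E\|\bar g_i\|^2$.

**Part A: What the symbols reveal.** We claim that

$$\sum_ip_i\le n/S.\tag{6}$$

This is the usual argument for adaptive Gaussian information [16]. Stack the $g_i$ into $g\in\mathbb R^{ST}$. Given the history, the next functional of $g$ is fixed. By induction, the conditional law of $g$ is Gaussian with covariance $(\mathbf I-\Pi)/S$, where $\Pi$ projects onto the span of the functionals used so far. The decision to stop depends only on the history, so this remains true at the end. Hence $\sum_ip_i=\mathbb E[\operatorname{rank}\Pi]/S\le n/S$.

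For arbitrary encoders, suppose $Y$ explains a fraction $p$ of the variance of one entry of $g$. The Gaussian rate–distortion bound shows that $Y$ carries at least $-\frac12\ln(1-p)\ge p/2$ nats about that entry. The entries are independent, so these amounts sum to at most $I(g;Y)=I(W;Y)$. This gives (6) with $n=2I(W;Y)$.

**Part B: What small error implies.** Let $E=\widehat W-W$ and $B=\mathbb E[E\mid W]$. Taking $H=(r/S)\mathbf I$ gives the first inequality below. Taking $H$ to be the projector onto the $t$-th column of $B$, and applying Jensen's inequality, gives the second:

$$\mathbb E\|E\|_F^2\le S\mathcal D/r,\qquad\mathbb E\|B\|_F^2\le\mathcal D.\tag{7}$$

**Part C: Comparison.** Put $Z=\sum_{i\in\mathcal J}g_io_i^\top$ and $\bar Z=\mathbb E[Z\mid Y]$. Since $\widehat W$ is a function of $Y$, we have $\mathbb E\langle Z,\widehat W\rangle=\mathbb E\langle\bar Z,\widehat W\rangle$. Also $\mathbb E[E\mid g]=B$. Therefore

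$$\sum_{i\in\mathcal J}s_i=\mathbb E\langle Z,W\rangle=\mathbb E\langle\bar Z,W\rangle+\mathbb E\langle\bar Z,E\rangle-\mathbb E\langle Z,B\rangle.$$

The first term on the right equals $\sum_{\mathcal J}s_ip_i\le(n/S)\max_{\mathcal J}s_i$. By Cauchy–Schwarz, (6) and (7), the second is at most $\sqrt{n\mathcal D/r}$. The third has absolute value at most $\sqrt{|\mathcal J|\mathcal D}$. ∎

## Appendix C: Proof of Theorem 2

**Part A: Lower bound.** The Gaussian random walk, with $\Gamma_{st}=\sigma^2\min\{s,t\}$, is diffusive. Its spectrum is classical (see [7]):

$$s_i=\frac{\sigma}{2\sin\frac{(2i-1)\pi}{4T+2}},\qquad\text{so}\qquad\frac{\sigma T}{\pi i}\le s_i\le\frac{3\sigma T}{2i}.$$

Apply (4) with $n\le TL$ and $\mathcal J=\{i_0,\dots,i_1\}$, where

$$i_0=\Big\lceil\frac{TL}S\Big\rceil,\qquad i_1=\Big\lfloor\frac{TL}{\max\{L,r\}\ln\Lambda}\Big\rfloor\le T.$$

Since $i_0\le2TL/\min\{TL,S\}$, we have $(i_1+1)/i_0\ge\Lambda/(2\ln\Lambda)$. Consequently

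$$\sum_{i\in\mathcal J}s_i\ge(1-o(1))\frac{\sigma T\ln\Lambda}\pi,\qquad\frac nSs_{i_0}\le\frac{3\sigma T}2,\qquad|\mathcal J|=o\Big(\frac{TL}r\Big).$$

Thus $\sqrt{\mathcal D\,TL/r}\ge(1-o(1))\sigma T\ln\Lambda/\pi$, as required.

**Part B: Upper bound.** Put $q=\lceil r/L\rceil$, $L'=qL$, $T'=\lfloor T/q\rfloor$ and $\omega=S/L'$. Then $\max\{L,r\}\le L'\le2\max\{L,r\}$. Hence $T',\omega\to\infty$ and $\min\{T',\omega\}\le\Lambda$.

The sequence $(w_{jq})_{j\le T'}$ is diffusive with parameter $q\sigma^2$ in place of $\sigma^2$. Run Scheme A on it with $L'$ symbols per step and
$$h=\min\{T',\lceil\omega\ln\omega\rceil\}.$$
Then $\ln h\le(1+o(1))\ln\Lambda$. Either $h=T'$ and $L_0=0$, or $L_0\le L'/\ln\omega+1=o(L')$. The first case holds whenever $TL\le S$.

Step $j$ occupies rounds $jq,\dots,jq+q-1$. In each round, output the estimate from the last completed step, or zero if there is none. Each estimate is used at most $q$ times, and its target is at most $2(q-1)\le2r/L$ rounds old. Since $\sqrt{\mathcal D}$ is a norm of the error process, Proposition 1 gives

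$$\sqrt{\frac{\mathcal D}T}\le(1+o(1))\sqrt{\frac{(r+1)q\sigma^2}{qL}}\,\frac{\ln\Lambda}\pi+\sqrt{\frac{2r\sigma^2}L}.$$

The second term is of lower order. ∎

## Appendix D: Proof of Theorem 3

**Part A: A common estimate.** Suppose $w_t=Qx_t$, $0=J_0\preceq J_1\preceq\dots\preceq J_T$, and $x_t\in\operatorname{range}J_t$. Apply steps 2 and 3 of Scheme B with $V_t=QN_t^{1/2}$. Since $\sum_{s\le t}V_sN_s^{1/2}J_t^+x_t=w_t$,

$$e_t=\sum_{s\le t}(\widehat V_s-V_s)N_s^{1/2}J_t^+x_t.$$

Condition on everything except the fresh directions. The summands are then independent and centered, and (1) gives

$$\mathbb E\|e_t\|_H^2\le\frac{r+1}c\sum_{s\le t}\frac{\|V_s\|_F^2}{\operatorname{tr}N_s}\,\|N_s^{1/2}J_t^+x_t\|^2,\tag{8}$$

where terms with $N_s=0$ are omitted. Moreover $\sum_{s\le t}\|N_s^{1/2}J_t^+x_t\|^2=x_t^\top J_t^+x_t$. Step 2 uses at most $c\operatorname{tr}J_T+T$ symbols in total.

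**Part B: Statement (a).** For the lower bound, we may assume $\mathcal C\le2\nu$. Then $n\le2\lambda\nu=o(S)$ and $T\mathcal D\le2rT\nu/\lambda=o(\nu^2)$. Inequality (4) with $\mathcal J=[T]$ gives
$$(1-o(1))\nu\le\sqrt{n\mathcal D/r}\le\mathcal C/2.$$

For the upper bound, add a negligible multiple of the identity to $\Gamma$ if it is singular. Write $\Gamma=R^\top R$ with $R$ upper triangular, and let $x_t$ be the columns of $R$. Put $Q=WR^{-1}$ and $J=(RR^\top)^{1/2}$, so that $\operatorname{tr}J=\nu$.

Let $J_t$ be the inverse of the leading $t\times t$ block of $J^{-1}$, padded with zeros. By the Schur complement formula, $y^\top J_ty$ is the minimum of $z^\top Jz$ over all $z$ that agree with $y$ on $[t]$. Hence $J_t$ increases to $J_T=J$.

The matrix $V_t$ involves only the first $t$ columns of $Q$, so the scheme is causal. We have $\mathbb E\|V_t\|_F^2\le\operatorname{tr}N_t$, because $\mathbb E[Q^\top Q]\preceq\mathbf I$. Also
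$$\sum_tx_t^\top J_t^+x_t=\operatorname{tr}(J^{-1}RR^\top)=\nu.$$
With $c=\lambda$, Part A gives $n\le\lambda\nu+T$ and $\mathcal D\le(r+1)\nu/\lambda$.

**Part C: Statement (b).** Fix $W$. Let $\rho_+$ and $\rho_-$ be the extreme singular values of $P$ on the column span of $W$. Almost surely $\rho_->0$, so $w_t=Qx_t$ for a linear map with $\|Q\|\le1/\rho_-$. The range of $N_t$ lies in that of $X_t$. Thus $V_t=QN_t^{1/2}$ and $\|V_t\|_F^2\le\rho_-^{-2}\operatorname{tr}N_t$.

Expanding $x_tx_t^\top=J_t^2-(J_t-N_t)^2$ yields the AdaGrad inequality [14]:

$$x_t^\top J_t^+x_t=2\operatorname{tr}N_t-\operatorname{tr}(N_tJ_t^+N_t)\le2\operatorname{tr}N_t.$$

Furthermore $\operatorname{tr}J_T=\|PW\|_*\le\rho_+\|W\|_*$. Averaging (8) over $P$, we obtain

$$n\le c\,\mathbb E[\rho_+]\,\|W\|_*+T(L_p+1),\qquad\mathcal D\le\frac{2(r+1)}c\,\mathbb E\Big[\frac{\rho_+}{\rho_-^2}\Big]\|W\|_*.$$

To bound these expectations we may take $\rho_\pm$ to be the extreme singular values of an $L_p\times T$ matrix with independent $\mathcal N(0,1/L_p)$ entries. By [17, Theorem II.13], both lie within $\sqrt{T/L_p}+u$ of $1$, except with probability $2e^{-L_pu^2/2}$. By [18, Proposition 10.4], for $u\ge1$ and $L_p\ge T+4$,

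$$\Pr\Big[\frac1{\rho_-}\ge\frac{eL_p\,u}{L_p-T+1}\Big]\le u^{-(L_p-T)}.$$

These bounds give convergence in probability and uniform integrability. Both expectations therefore tend to $1$ as $L_p/T\to\infty$, uniformly in $T$.

Taking $c=\sqrt2\lambda$ proves (b) for fixed $W$. For random $W$, concavity of the trace of the square root gives $\mathbb E\|W\|_*\le\nu$.

**Part D: Statement (c).** Fix $\varrho>1$. Choose $\alpha_t>0$ with $\sum_{t\le\tau}\alpha_t^2=\varrho^{2\tau}$ for all $\tau\in[T]$, so that $\alpha_t^2\ge(1-\varrho^{-2})\varrho^{2t}$. Let $g\sim\mathcal N(0,\mathbf I/S)$. Trajectory $\tau$ has $w_t=\alpha_tg$ for $t\le\tau$ and $w_t=0$ afterwards. It is Gaussian with $\nu=\varrho^\tau$.

Let $n_t$ be the expected number of symbols through round $t$, and let $\delta_t$ be the $t$-th term of $\mathcal D$. By causality, both are the same on all trajectories $\tau\ge t$. Put $u_t=n_t/(\lambda\varrho^t)$ and $z_t=\lambda\delta_t/(r\varrho^t)$. If $\mathcal C\le C_0\nu$ on all $T$ trajectories, then

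$$u_\tau+\sum_{t\le\tau}\varrho^{t-\tau}z_t\le C_0\qquad(\tau\in[T]).\tag{9}$$

Let $\lambda/r$ and $S/\lambda$ tend to infinity with $T$ and $\varrho$ fixed. By (9), $\delta_t\to0$ and $n_t/S\to0$.

All symbols through round $t$ are linear functionals of $w_t$. Theorem 1, whose proof applies equally to this single column, gives
$$\sqrt{\delta_t}\big(\sqrt{n_t/r}+1\big)\ge\alpha_t(1-n_t/S).$$
Hence $u_tz_t\ge1-\varrho^{-2}-o(1)$. Average (9) over $\tau$ and apply the AM–GM inequality:

$$C_0\ge\frac1T\sum_{t=1}^T\Big(u_t+\frac{1-\varrho^{-(T-t+1)}}{1-\varrho^{-1}}z_t\Big)\ge\frac2T\sum_{j=1}^T\sqrt{(1+\varrho^{-1})(1-\varrho^{-j})}-o(1).$$

The last average tends to $2\sqrt2$ as $T\to\infty$ and then $\varrho\downarrow1$. A suitable choice of $\varrho$ and $T$ therefore contradicts $C_0<2\sqrt2$. ∎

## Appendix E: Proof of Proposition 2

**Part A: Statement (a).** Let every local loss be $\|w\|^2/2$, with independent gradient noise of variance $\xi^2$, and start at the origin. For $I=1$ and no channel noise, the right side of [1, Theorem 1] is at most $\xi^2/(2K\sqrt T)$. Its step-size condition holds for large $T$.

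Put $\Omega=1+(S+1)/L$ and $m_t=\mathbb E\|\widehat w_t\|^2=\mathbb E\|\nabla F(\widehat w_t)\|^2$. The covariance formula of Section III-A gives

$$m_{t+1}=(1-2\eta)m_t+\Omega\eta^2(m_t+\xi^2/K).$$

With $\eta=T^{-1/2}$, the average of $m_t$ over $T$ rounds is $(1+o(1))\Omega\xi^2/(2K\sqrt T)$.

To obtain bounded gradients, replace the quadratic by its Huber version of radius $G$. For fixed $T$, the iterates almost surely agree with the original ones once $G$ is large enough. By Fatou's lemma, the violation persists for some finite $G$.

**Part B: Statement (b).** We use the virtual-iterate argument of [2]. Separating gradients from their noise shows that Assumption 1 holds with $\sigma^2=2\eta^2I\xi^2/K$ and $\mu^2=2\eta^2I^2G^2$. Proposition 1 with $H=\mathbf I$ gives $T^{-1}\sum_t\mathbb E\|e_t\|^2=O(1/T)$.

Let $f_t$ be the average of the $KI$ exact gradients at the local iterates of round $t$. Then $\mathbb E\|\Delta_t\|^2\le2\eta^2I^2\,\mathbb E\|f_t\|^2+2\eta^2I\xi^2/K$. Once $\beta\eta I\le1/2$, smoothness yields

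$$\mathbb E[F(w_t)-F(w_{t-1})]\le-\frac{\eta I}2\mathbb E\|\nabla F(w_{t-1})\|^2+\frac{\eta I}2\mathbb E\|\nabla F(w_{t-1})-f_t\|^2+\frac{\beta\eta^2I\xi^2}K.$$

The middle expectation on the right is at most $2\beta^2\big(\mathbb E\|e_{t-1}\|^2+\eta^2I^2(G^2+\xi^2)\big)$, whose average over $t$ is $O(1/T)$. Sum over $t$ and use $\|\nabla F(\widehat w_t)\|^2\le2\|\nabla F(w_t)\|^2+2\beta^2\|e_t\|^2$. ∎

## References

[1] J. Jang, H. Lyu, D. J. Love, and H. J. Yang, "Fed-ZOE: Communication-efficient over-the-air federated learning via zeroth-order estimation," arXiv:2412.16779, 2024.

[2] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," *ICML*, 2019.

[3] D. Berg Thomsen, A. Taylor, and A. Dieuleveut, "A tight theory of error feedback algorithms in distributed optimization," arXiv:2605.31594, 2026.

[4] N. S. Jayant and P. Noll, *Digital Coding of Waveforms*. Prentice-Hall, 1984.

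[5] M. S. Derpich, E. I. Silva, D. E. Quevedo, and G. C. Goodwin, "On optimal perfect reconstruction feedback quantizers," *IEEE Trans. Signal Process.*, 2008.

[6] H. Fichtenberger, M. Henzinger, and J. Upadhyay, "Constant matters: Fine-grained error bound on differentially private continual observation," *ICML*, 2023.

[7] M. Henzinger, J. Upadhyay, and S. Upadhyay, "Almost tight error bounds on differentially private continual counting," *SODA*, 2023.

[8] C. Li and G. Miklau, "Optimal error of query sets under the differentially-private matrix mechanism," *ICDT*, 2013.

[9] W.-N. Chen, B. Isik, P. Kairouz, A. No, S. Oh, and Z. Xu, "Improved communication-privacy trade-offs in $L_2$ mean estimation under streaming differential privacy," *ICML*, 2024.

[10] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222, 2021.

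[11] S. K. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371, 2023.

[12] H. Wang *et al.*, "ATOMO: Communication-efficient learning via atomic sparsification," *NeurIPS*, 2018.

[13] S. S. Azam, S. Hosseinalipour, Q. Qiu, and C. Brinton, "Recycling model updates in federated learning: Are gradient subspaces low-rank?" *ICLR*, 2022.

[14] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *J. Mach. Learn. Res.*, 2011.

[15] S. Malladi *et al.*, "Fine-tuning language models with just forward passes," *NeurIPS*, 2023.

[16] G. W. Wasilkowski and H. Woźniakowski, "Can adaption help on the average?" *Numer. Math.*, 1984.

[17] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

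[18] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness," *SIAM Rev.*, 2011.
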